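# Asymptotically Exact Competitive Ratio for an Energy Harvesting Sensor with Reliable Backup Energy

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study a sensor that sends status updates over a channel with independent erasures and feedback. It has a battery of size $B$, can buy backup energy at price $c$, and minimizes the Age of Information (AoI) plus the energy bill. The harvest is an arbitrary sequence, fixed in advance, of at most one unit per slot. We determine to first order the optimal competitive ratio against a sensor that knows the whole harvest but not the erasures. With success probability $\mu$, $n=\mu B$ and $\Lambda=\frac12\ln(1+\mu c)$, the ratio is $\Psi=n-\frac{n^2}{\Lambda}(1-e^{-\Lambda/n})$ up to an error $O(1+\sqrt{\Psi\ln(2+\Psi)})$, uniformly in all parameters. For deterministic policies without erasures, the leading term for large $B$ and $c$ is $B\tanh(\Lambda/2B)$, and an explicit policy with geometric age thresholds attains it. For any fixed erasure probability, that policy is first-order optimal among all policies when $c\to\infty$ and $B/\ln c\to\infty$. For fixed $c$, it also approaches the clairvoyant average cost on every stationary ergodic harvest as $B\to\infty$.

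## I. Introduction

A remote monitor is useful only while its information is fresh. The Age of Information (AoI) measures freshness by the time since the newest delivered update was generated [1]. Keeping the AoI low takes energy.

Harvested energy is free but irregular, so a sensor may also carry a reliable backup source whose use has a price. Wang, Peng, Chen and Zhou [2] formulated the resulting trade-off over an erasure channel. For Bernoulli energy arrivals of known rate, they showed that it is optimal to transmit once the AoI reaches a threshold that depends on the battery level. The thresholds are computed numerically.

Real energy arrivals need not be independent, stationary or known in distribution. When the harvest stops, the sensor cannot tell whether its battery must last a minute or a month. It is then unclear how much this ignorance costs, and whether threshold policies are still the right design.

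In this paper, we answer these questions in the model of [2], with the Bernoulli process replaced by an arbitrary binary sequence. The benchmark is a *clairvoyant* sensor with the same hardware, which knows all future energy arrivals but not the erasures. We prove three results, stated in the notation of the abstract.

1. The optimal competitive ratio is $\Psi+O(1+\sqrt{\Psi\ln(2+\Psi)})$ for all parameters (Theorem 1). In particular, it is $\Theta(1+\min\{\mu B,\ln(1+\mu c)\})$. The lower bound uses a random harvest whose law the sensor may know.
2. Age thresholds that grow geometrically as the battery drains are first-order optimal among deterministic policies, when there are no erasures and $B,c\to\infty$. For a fixed erasure probability, with $c\to\infty$ and $B/\ln c\to\infty$, they are first-order optimal among all policies, with ratio $(\frac14+o(1))\ln c$ (Theorem 2).
3. For a fixed price and erasure probability, the same thresholds are asymptotically optimal as $B\to\infty$ on every stationary ergodic harvest (Theorem 3).

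Related work includes [3]–[9]. The papers [3]–[6] treat stochastic arrivals without backup energy, and [7] solves an offline problem with arbitrary arrivals. The closest worst-case results are [8] and [9]. Tseng and Hsu [8] obtain the asymptotic ratio $e/(e-1)$ for AoI plus energy cost under arbitrary observed connectivity, with no battery. Lin, Su and Chen [9] maximize time-varying value functions of the AoI under arbitrary arrivals. They obtain the optimal ratio $1+\ln\theta$, where $\theta$ measures the uncertainty in those functions. To our knowledge, not even the order of the ratio was known for the model of [2].

We borrow several tools. The covering relaxation of the AoI and rounding with one random offset are from [8], [10]. Exponential pricing of a scarce resource goes back to [11]. Theorem 3 combines the priced single-link problem of [12] with the use of the battery level as a multiplier, as in [13]. We also use the Schur test and Yao's averaging principle. The main new tool is Lemma 1, which bounds the clairvoyant cost from below by a quantity that can be computed online.

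## II. System Model and Problem Formulation

### A. System Model Overview

Slots are indexed by $t=0,1,\dots$. In slot $t$ the sensor transmits a fresh update ($a[t]=1$) or stays idle ($a[t]=0$). Each transmission is erased independently with probability $p\in[0,1)$, and its outcome is fed back within the slot. A successful transmission is a *delivery*. We put $\mu=1-p$ and $0^0=1$. For any sequence $x$, we write $x(s,t)=\sum_{u=s}^{t-1}x[u]$.

### B. Age of Information

The AoI starts at $\Delta[0]=1$. It returns to one after a delivery and otherwise grows by one. Equivalently,
$$\Delta[t]=\sum_{s=0}^{t}\mathbf 1\{\text{no delivery in }[s,t)\}.\tag{1}$$

### C. Description of Energy Supply

The harvest $b=(b[t])_{t\ge0}$ is an arbitrary sequence in $\{0,1\}$, fixed in advance. The battery has integer capacity $B\ge1$ and starts at $q[0]=B$. A transmission takes one unit from the battery if possible, and otherwise buys one. Thus
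$$y[t]=a[t]\mathbf 1\{q[t]=0\},\qquad q[t+1]=\min\{q[t]+b[t]-a[t]+y[t],B\}.\tag{2}$$
A purchased unit costs $c>0$, which is $\omega C_r$ in the notation of [2].

### D. Problem Formulation

The cost of a policy $\pi$ is
$$C_T^\pi(b)=\mathbb E\sum_{t<T}\big(\Delta[t]+c\,y[t]\big).$$
An *online* policy may use $B,c,p$, the past harvest, its past actions and feedback, and private randomness. A clairvoyant policy also knows $b$ and $T$. Let $C_T^*=C_T^*(b)$ be the least clairvoyant cost. Define
$$\rho(\pi)=\inf\Big\{\rho:\ \sup_{b,T}\big(C_T^\pi(b)-\rho\,C_T^*(b)\big)<\infty\Big\},\qquad \rho^*=\inf_{\pi\text{ online}}\rho(\pi).$$

The letter $K$ denotes constants that do not depend on $b$ or $T$. Constants in $O(\cdot)$ are absolute unless stated otherwise. By (1), $\mathbb E\Delta[t]\ge\sum_{j\le t}p^j$, so
$$T/\mu\le C_T^*+K.\tag{3}$$

Our results are expressed through $n=\mu B$, $\Lambda=\frac12\ln(1+\mu c)$ and
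$$\phi(x)=1-\frac{1-e^{-x}}{x},\qquad \Psi=n\,\phi\Big(\frac\Lambda n\Big),\qquad \Psi_{\rm d}=B\tanh\frac{\Lambda}{2B}.$$
Both $\phi(x)=\int_0^1(1-e^{-xu})\,du$ and $\tanh(x/2)$ are increasing and concave, and both vanish at zero. Hence multiplying the argument by $\theta>0$ multiplies the value by a factor between $1$ and $\theta$. Both functions lie between $\min\{1,x\}/e$ and $\min\{1,x/2\}$. Therefore
$$\min\{n,\Lambda\}/e\le\Psi\le\min\{n,\Lambda/2\}.\tag{4}$$
Since $\ln(2+x)/x$ decreases,
$$\Psi\,\frac{\ln(2+\Lambda)}{\Lambda}\le\ln(2+\Psi),\qquad \Psi\sqrt{\frac{\ln(2+n)}n}\le\sqrt{\Psi\ln(2+\Psi)}.\tag{5}$$
When $p=0$, (4) and (5) also hold for $\Psi_{\rm d}$.

## III. Optimal Policy Analysis

### A. Cost of the Clairvoyant Sensor

Consider a counter that grows by one per slot and shrinks by a fixed factor at each energy arrival. It measures how severe the current shortage is. The following lemma shows that even a clairvoyant sensor must pay a fixed fraction of its sum.

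**Lemma 1.** *Let $\kappa>0$ and $M=n+4+2\mu/\kappa$. Suppose that $0\le W_t\le\bar W$ and $W_{t+1}\le e^{-\kappa b[t]}W_t+1$ for all $t$. Then*
$$\sum_{t<T}W_t\le\max\{M,\ \kappa\bar W^2/c\}\,C_T^*(b)+2\bar W^2+\bar W.$$

*Proof:* See Appendix A. ∎

### B. The Optimal Competitive Ratio

We now build a policy that tracks such a counter. Assume $\mu c\ge32$, take $0<\kappa\le\mu$, and put
$$z=e^{-\kappa},\qquad r=1/(1-z),\qquad \bar R=\sqrt{Mc/\kappa}.$$
Starting from $R_0=r$, define
$$\hat b[t]=\max\big\{b[t],\mathbf 1\{R_t>\bar R-1\}\big\},\qquad R_{t+1}=z^{\hat b[t]}R_t+1.$$
Thus $\hat b$ adds a virtual energy unit whenever the counter is about to exceed $\bar R$. Unrolling the recursion gives
$$R_t\ge\sum_{s=0}^t z^{\hat b(s,t)}.\tag{6}$$
The sensor keeps a virtual battery with $\hat q[0]=B$ and $\hat q[t+1]=\min\{\hat q[t]+\hat b[t]-a[t],B\}$.

**Lemma 2.** *With these definitions, $r\le R_t\le\bar R$ and $\sum_{t<T}R_t\le MC_T^*+K$. Any policy that transmits only when $\hat q[t]\ge1$ satisfies $c\,y(0,T)\le12\,C_T^*+K$.*

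*Proof:* See Appendix B. ∎

For $n\ge2500$, choose
$$\varepsilon=\sqrt{\frac{8\ln n}{n}}\le\frac16,\qquad \eta=1-3\varepsilon,\qquad L=\frac{\Lambda+\ln(2+\Lambda)}{\eta n},\qquad \kappa=\frac{\eta\mu L}{1+L},\tag{7}$$
and define the clock
$$N_t=\frac{\ln R_t}{L}+\eta\mu\,\hat b(0,t).$$
Its value is known at the start of slot $t$.

> **Algorithm 1: Randomized Updating Policy**
>
> Draw $U$ uniformly from $[0,1)$ and set a flag to off. In each slot $t$:
> 1. If $t\ge1$ and $\lfloor N_t+U\rfloor>\lfloor N_{t-1}+U\rfloor$, call $t$ a *request slot* and turn the flag on.
> 2. Transmit if the flag is on and $\hat q[t]\ge1$. After a delivery, turn the flag off.
> 3. Observe $b[t]$ and compute $R_{t+1}$, $N_{t+1}$ and $\hat q[t+1]$.

**Lemma 3.** *If $\mu c\ge32$ and $n\ge2500$, then Algorithm 1 satisfies*
$$\mathbb E\sum_{t<T}\Delta[t]\le\Big(\phi(L)+\frac{41}n\Big)\sum_{t<T}R_t+\frac{3T}\mu.$$

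*Proof:* See Appendix C. ∎

The next lemma gives the matching lower bounds.

**Lemma 4.** *Let $n$ and $\Lambda$ exceed a suitable absolute constant, and let $\varepsilon$ be as in (7). Every online policy satisfies*
$$\rho(\pi)\ge\Psi\Big(1-O\Big(\varepsilon+\frac{\ln\Lambda}\Lambda\Big)\Big).$$
*If $p=0$, every deterministic online policy satisfies*
$$\rho(\pi)\ge\Psi_{\rm d}\Big(1-O\Big(\frac1B+\frac{\ln\Lambda}\Lambda\Big)\Big).$$

*Proof:* See Appendix D. ∎

These lemmas yield the main result.

**Theorem 1.** *Uniformly over $B\ge1$, $c>0$ and $p\in[0,1)$,*
$$\rho^*=\Psi+O\big(1+\sqrt{\Psi\ln(2+\Psi)}\big).$$
*In particular, $\rho^*=\Theta(1+\min\{\mu B,\ln(1+\mu c)\})$.*

*Proof:* If $n$ or $\Lambda$ is below the constant of Lemma 4, then $\Psi=O(1)$ by (4), and the lower bound is trivial. Otherwise it follows from Lemma 4 and (5). For the upper bound there are three cases.

**Case 1.** $\mu c<32$. Transmitting in every slot costs at most $1/\mu+c\le33/\mu$ per slot. By (3), $\rho^*\le33$.

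**Case 2.** $\mu c\ge32$ and $n<2500$. Take $\kappa=\mu$, so that $M=n+6$ and $p\le z$. Transmit whenever $\hat q[t]\ge1$. There is then a transmission in slot $u+1$ whenever $\hat b[u]=1$. By (1) and (6), for $t\ge1$,
$$\mathbb E\Delta[t]\le1+\sum_{s=1}^tp^{\hat b(s-1,t-1)}\le1+R_{t-1}.$$
Lemma 2 gives $\rho^*\le n+19=O(1)$.

**Case 3.** $\mu c\ge32$ and $n\ge2500$. Lemmas 2 and 3, with (3), give
$$\rho^*\le(\phi(L)+41/n)M+15.$$
By (7), $M\le n+8+4/L$ and $1/L\le n$. Since $\phi(L)\le\min\{1,L/2\}$,
$$\rho^*\le n\phi(L)+O(1)\le\frac{\Psi}{1-3\varepsilon}\Big(1+\frac{\ln(2+\Lambda)}\Lambda\Big)+O(1).$$
Now apply (5).

The last assertion follows from (4) and $\rho^*\ge1$. ∎

The first bound of Lemma 4 is proved with a random harvest whose law depends only on $B,c,p$. The factor $\Psi$ can therefore be forced even on a sensor that knows the harvest statistics exactly.

### C. Geometric Threshold Policy

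Let $\beta(x)=x+\mu x(x-1)/2$, and let $H$ be the least positive integer with $\beta(H)\ge c$. This is the optimal threshold when all energy must be bought. Put
$$F=\min\big\{\lfloor B/2\rfloor,\lceil8(1+B/\Lambda)\rceil\big\},\qquad \gamma=H^{1/(B-F)},\qquad \tau_q=\min\{H,\gamma^{B-q}\}.$$
The policy $\pi_{\rm g}$ transmits exactly when $\Delta[t]\ge\tau_{q[t]}$. Its threshold is one at a full battery, grows geometrically as the battery drains, and equals $H$ for $q\le F$. It has the form studied in [2], but uses no harvest statistics.

We consider two regimes:

- **(a)** $p=0$, and $B$ and $c$ exceed a suitable absolute constant.
- **(b)** $p$ is fixed, $c\to\infty$ and $B/\ln c\to\infty$. Here constants may depend on $p$.

When $\mu c\ge4$, the inequalities $\beta(H-1)<c\le\beta(H)$ give $c\le\mu H^2\le4c$. Hence, in both regimes,
$$\ln\gamma=\frac\Lambda B\Big(1+O\Big(\frac1B+\frac1\Lambda\Big)\Big).\tag{8}$$

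**Lemma 5.** *Let $A=(1-p\gamma)/(\gamma-1)$ and $\alpha=1/(1+2A)$. Then $\rho(\pi_{\rm g})\le\alpha n+O(1)$ in regime (a), and $\rho(\pi_{\rm g})\le(1+o(1))\alpha n+O(1)$ in regime (b).*

*Proof:* See Appendix E. ∎

**Theorem 2.** *In regime (a), $\rho(\pi_{\rm g})\le\Psi_{\rm d}+O(1)$, and every deterministic online policy has ratio at least $\Psi_{\rm d}-O(\ln(2+\Psi_{\rm d}))$. In regime (b), both $\rho(\pi_{\rm g})$ and $\rho^*$ equal $(\frac14+o(1))\ln c$.*

*Proof:* **Case (a).** Here $\alpha=\tanh(\frac12\ln\gamma)$. By (8) and (4), $\alpha n=\Psi_{\rm d}+O(1)$, so Lemma 5 gives the upper bound. The lower bound follows from Lemma 4 and (5).

**Case (b).** Here $\gamma\to1$, so $\alpha n\sim\frac B2\ln\gamma\sim\Lambda/2$. Also $\Lambda/n\to0$, so $\Psi\sim\Lambda/2\sim\frac14\ln c$. Apply Lemma 5 and Theorem 1. ∎

For large batteries, this protection against the worst case costs nothing on stationary harvests.

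**Theorem 3.** *Fix $c$ and $p$. Let $b$ be a stationary ergodic binary process, independent of the erasures. Then*
$$\lim_{B\to\infty}\Big(\limsup_{T\to\infty}\frac{\mathbb E\,C_T^{\pi_{\rm g}}(b)}T-\liminf_{T\to\infty}\frac{\mathbb E\,C_T^*(b)}T\Big)=0.$$

*Proof:* Constants here may depend on $c$ and $p$. Let $\lambda=\mathbb E\,b[0]$.

*The priced problem.* Let $g$ be the piecewise linear function with $g(\beta(k))=k+1/\mu$ for $k=0,1,\dots$. Put
$$h_\nu(\Delta)=\sum_{j=1}^{\Delta-1}\max\{g(\nu)-j,\,1/\mu\}.$$
Let $\nu\in[\beta(k-1),\beta(k)]$. The $j$th summand is $g(\nu)-j$ for $j<k$ and $1/\mu$ for $j\ge k$. For $\Delta\ge k-1$,
$$\mu h_\nu(\Delta+1)-\nu=\Delta+1/\mu-g(\nu),$$
because both sides are affine in $\nu$ and agree at the two endpoints. Thus the left side is nonnegative for $\Delta\ge k$ and, by monotonicity, nonpositive for $\Delta<k$. It follows that, for $a\in\{0,1\}$,
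$$\Delta+\nu a+(1-\mu a)h_\nu(\Delta+1)-h_\nu(\Delta)\ge g(\nu),\tag{9}$$
with equality for $a=\mathbf 1\{\Delta\ge k\}$. The third term is the expectation of $h_\nu$ at the next age. Since $g$ is 1-Lipschitz, $|h_\nu-h_{\nu'}|\le H|\nu-\nu'|$ for $\nu,\nu'\in[0,c]$.

*The clairvoyant cost.* Sum (9) along an optimal clairvoyant policy, with a fixed $\nu\in[0,c]$. The terminal term is $O(\sqrt T)$, because $h_\nu(\Delta)=O(\Delta)$, $(\Delta[T]-1)^2\le2\sum_{t<T}\Delta[t]$ and $C_T^*=O(T)$. Using $a(0,T)\le B+b(0,T)+y(0,T)$, we obtain
$$\liminf_T\mathbb E\,C_T^*/T\ge J:=\max_{0\le\nu\le c}\big(g(\nu)-\lambda\nu\big).$$

*The cost of $\pi_{\rm g}$.* Put $\nu_q=\min\{c,\beta(\tau_q)\}$ and $\nu[t]=\nu_{q[t]}$. Then $\pi_{\rm g}$ attains equality in (9) at price $\nu[t]$. Moreover, $\nu_0=c$ and $\delta:=\max_q|\nu_{q+1}-\nu_q|=O(1/B)$. The battery never overflows because $\tau_B=1$, so
$$c\,y[t]=\nu[t]\big(a[t]-b[t]+q[t+1]-q[t]\big).$$
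Telescoping $\sum_{j<q[t]}\nu_j$ shows that $\sum_{t<T}\nu[t](q[t+1]-q[t])\le T\delta$. Summing the equalities (9) therefore gives
$$\mathbb E\,C_T^{\pi_{\rm g}}\le TJ+(H+1)T\delta+\mathbb E\sum_{t<T}\nu[t](\lambda-b[t]).$$
Within a block of $m$ slots, $\nu[t]$ changes by at most $m\delta$. Hence
$$\limsup_T\mathbb E\,C_T^{\pi_{\rm g}}/T\le J+(H+1+m)\delta+c\,\mathbb E|b(0,m)/m-\lambda|.$$
Let $B\to\infty$ and then $m\to\infty$, and apply the ergodic theorem. Since $C_T^{\pi_{\rm g}}\ge C_T^*$, the claim follows. ∎

In particular, $\pi_{\rm g}$ solves the Bernoulli problem of [2] asymptotically as $B\to\infty$, without knowing the arrival rate.

## IV. Numerical Result

The table evaluates the leading terms for $p=0$. Its entries come from the formulas, not from simulation.

| $\Lambda/B$ | 0.25 | 0.5 | 1 | 2 | 4 | 8 |
|---|---|---|---|---|---|---|
| Randomized, $\Psi/B$ | 0.115 | 0.213 | 0.368 | 0.568 | 0.755 | 0.875 |
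| Deterministic, $\Psi_{\rm d}/B$ | 0.124 | 0.245 | 0.462 | 0.762 | 0.964 | 0.999 |
| $\Psi_{\rm d}/\Psi$ | 1.08 | 1.15 | 1.26 | 1.34 | 1.28 | 1.14 |

Randomization changes the leading term only when $B$ and $\ln c$ are comparable. The constants in our error terms have not been optimized. Since $\Psi$ grows at most logarithmically in $c$, our bounds determine the ratio accurately only at very high prices.

## V. Conclusion

We have determined, to first order, the worst-case cost of not knowing the future harvest for a sensor with backup energy and an erasure channel. The loss factor is of order $1+\min\{\mu B,\ln(1+\mu c)\}$, so a priced backup keeps it bounded however large the battery is. Geometric thresholds attain the optimal leading constants in the regimes of Theorem 2, and they are asymptotically optimal on stationary ergodic harvests. The second-order term remains open, as does the best leading constant for deterministic policies with erasures when $\mu B$ and $\ln(1+\mu c)$ are comparable.

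## Appendix

Auxiliary symbols are local to each proof. We use the Chernoff bound $\Pr\{Z\le(1-\varepsilon)\mathbb EZ\}\le e^{-\varepsilon^2\mathbb EZ/2}$ for binomial $Z$.

### A. Proof of Lemma 1

Fix $b$, $T$ and an optimal clairvoyant policy. Put $\bar y[t]=\mathbb E\,y[t]$, $\theta=\kappa/\mu$ and
$$P_t=\mu\,\mathbb E\,a(0,t),\qquad Q_t=\mu\big(b(0,t)+\bar y(0,t)\big),\qquad X_t=\sum_{s\le t}e^{-\theta(Q_t-Q_s)}.$$
By (2), for $s\le t$,
$$P_t-P_s\le n+Q_t-Q_s.\tag{10}$$
The expected number of deliveries in $[s,t)$ is $P_t-P_s$. So (1) and Markov's inequality give
$$\mathbb E\Delta[t]\ge\sum_{s\le t}\big(1-(P_t-P_s)\big)^+.\tag{11}$$

**Step 1: comparing $X$ with the age.** All slots in this step lie in $[0,T)$. Fix $s$ and let
$$d=\max_{u\le s}\big[(P_s-P_u)-(Q_s-Q_u)\big]\in[0,n].$$
For $t\le s$ we have $Q_s-Q_t\ge P_s-d-P_t$. For $t\ge s$, applying (10) from the maximizing $u$ to $t$ gives $Q_t-Q_s\ge P_t-(P_s+n-d)$. Thus $|Q_t-Q_s|$ is at least the distance from $P_t$ to the interval $I_s=[P_s-d,P_s+n-d]$, which has length $n$.

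Cut the real line into unit cells with a uniformly random offset. Group the slots into blocks according to the cell containing $P_t$, and let $w_t$ be the size of the block of $t$. Put $k(s,t)=e^{-\theta|Q_t-Q_s|}$.

At most $n+2$ cells meet $I_s$. On either side, the remaining cells are at distances at least $0,1,2,\dots$ from $I_s$. Hence
$$\sum_t\frac{k(s,t)}{w_t}\le n+2+2\sum_{i\ge0}e^{-\theta i}\le M.$$
Since $k$ is symmetric and $w_s/w_t+w_t/w_s\ge2$,
$$\sum_{s,t}k(s,t)\le\sum_{s,t}k(s,t)\frac{w_s}{w_t}\le M\sum_sw_s.$$
Add $T$ to both sides and halve. As $M\ge1$, it follows that $\sum_tX_t$ is at most $M$ times the number of pairs $s\le t$ in a common block. A pair shares a block with probability $(1-(P_t-P_s))^+$. Averaging over the offset and using (11),
$$\sum_{t<T}X_t\le M\,\mathbb E\sum_{t<T}\Delta[t].\tag{12}$$

**Step 2: comparing $W$ with $X$.** We have $X_{t+1}=e^{-\kappa(b[t]+\bar y[t])}X_t+1$. Define
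$$\Phi_t=\int_{[X_t,W_t]}(2\bar W-v)\,dv,$$
where the interval is empty if $X_t>W_t$. The function $v(2\bar W-v)$ increases on $[0,\bar W]$ and is at most $\bar W^2$. We change the interval in three stages.

- Multiply the left endpoint by $e^{-\kappa\bar y[t]}$. The integrand is at most $\bar W^2/v$, so the integral grows by at most $\kappa\bar W^2\bar y[t]$.
- Multiply both endpoints by $e^{-\kappa b[t]}$. The measure $dv/v$ is scale invariant, so the integral does not grow.
- Shift the interval right by one. It now contains $[X_{t+1},W_{t+1}]$, and the integrand at each shifted point has fallen by one.

The integrand is nonnegative before the shift. Therefore
$$\Phi_{t+1}+(W_{t+1}-X_{t+1})^+\le\Phi_t+\kappa\bar W^2\bar y[t].$$
Summing gives $\sum_{t<T}(W_t-X_t)^+\le\kappa\bar W^2\bar y(0,T)+2\bar W^2+\bar W$. Adding (12) proves the lemma. ∎

### B. Proof of Lemma 2

Since $\kappa\le1$, we have $1/\kappa\le r\le2/\kappa$. Also $\kappa\bar R=\sqrt{M\kappa c}\ge\sqrt{2\mu c}\ge8$, so $\bar R\ge\max\{r,8\}$. For $R\ge r$ we have $r\le zR+1\le R$. Induction now gives $r\le R_t\le\bar R$. Lemma 1 applies to $R_t$ with $\kappa\bar R^2/c=M$, which proves the bound on $\sum R_t$.

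Let $Y=\hat b(0,T)-b(0,T)$. The recursion gives
$$R_{t+1}^2\le R_t^2+3R_t-(1-z^2)R_t^2\,\hat b[t].$$
In a slot with $\hat b[t]>b[t]$, the subtracted term is at least $\frac\kappa2(\bar R-1)^2\ge Mc/4$. Thus $McY/4\le r^2+3\sum_{t<T}R_t$, and $cY\le12C_T^*+K$.

Finally, let $d[t]=\hat q[t]-q[t]$, so that $d[0]=0$. A purchase requires $q[t]=0$ and $\hat q[t]\ge1$. Truncation at $B$ preserves order and does not increase differences. By induction,
$$0\le d[t+1]\le d[t]-y[t]+\hat b[t]-b[t].$$
Summing gives $y(0,T)\le Y$. ∎

### C. Proof of Lemma 3

**Step 1: the clock.** Fix $t$ and put $v_s=z^{\hat b(s,t)}R_s$ for $s\le t$. Then $v_t=R_t$ and $v_s-v_{s-1}=z^{\hat b(s,t)}\in(0,1]$. Since $\eta\mu=\kappa+\kappa/L$,
$$N_t-N_s=\frac1L\ln\frac{R_t}{v_s}+\kappa\,\hat b(s,t)\ge\kappa\,\hat b(s,t).\tag{13}$$
Let $f(v)=(1-L^{-1}\ln(R_t/v))^+$, which increases from $0$ to $1$ on $(0,R_t]$. For $x,x'\ge0$ we have $(1-x-x')^+\le(1-x)^+e^{-x'}$. Hence
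$$\sum_{s\le t}\big(1-(N_t-N_s)\big)^+\le1+\sum_{s=1}^tf(v_s)(v_s-v_{s-1})\le2+\int_0^{R_t}f=2+\phi(L)R_t.\tag{14}$$

By (7), $M\kappa\le\mu(\Lambda+\ln(2+\Lambda)+6)\le\mu(2+\Lambda)^2$, where we used $\Lambda\ge1$. Thus $\ln(\bar R/r)\le\frac12\ln(M\kappa c)\le\eta nL$, and
$$N_t-N_s\le\eta\big(n+\mu\hat b(s,t)\big).\tag{15}$$

**Step 2: the virtual battery is rarely low.** Condition on $U$, so that the request slots are deterministic, and fix $t$. For each integer $i\ge0$, let $s_i$ be the least $s\ge0$ with $\mu\hat b(s,t)\le i+1$. Each delivery in $[s_i,t)$ after the first needs a new request. By (15), the number of these deliveries is at most
$$2+\eta(n+i+1)\le(1-2\varepsilon)(n+i).$$

Suppose $\hat q[t]\le\varepsilon B$. Let $s\le t$ be the last slot with $\hat q[s]=B$, and put $i=\lfloor\mu\hat b(s,t)\rfloor$. Then $s_i\le s$ and
$$a(s_i,t)\ge a(s,t)=B-\hat q[t]+\hat b(s,t)\ge(1-\varepsilon)(n+i)/\mu.$$
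So, for some $i$, the first $\lceil(1-\varepsilon)(n+i)/\mu\rceil$ transmissions from the deterministic slot $s_i$ yield at most $(1-2\varepsilon)(n+i)$ deliveries. The Chernoff and union bounds give
$$\Pr\{\hat q[t]\le\varepsilon B\mid U\}\le\sum_{i\ge0}e^{-\varepsilon^2(n+i)/4}\le n^{-2}(1+4/\varepsilon^2)\le1/n.$$
Since $e^{-\varepsilon n}\le1/n$,
$$\mathbb E\big[e^{-\mu\hat q[t]}\mid U\big]\le2/n.\tag{16}$$

**Step 3: the age.** Fix $s\le t$, and let $\sigma$ be the first request slot after $s$. It is a function of $U$, and $\Pr\{\sigma>t\}=(1-(N_t-N_s))^+$.

Suppose $\sigma\le t$. Until the next delivery the flag stays on, so the virtual battery does not overflow. Let $m$ be the number of transmissions made in $[\sigma,t)$ if all of them fail. Given $U$, this number is determined by $\hat q[\sigma]$. Either $m=t-\sigma$, or there is a last slot $u\in[\sigma,t)$ with $\hat q[u]=0$. In the latter case,
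$$m=\hat q[\sigma]+\hat b(\sigma,u)+(t-1-u)\ge\hat q[\sigma]+\hat b(\sigma,t)-1.$$
Also $N_{\sigma-1}-N_s<1$, so (13) gives $\kappa\hat b(s,\sigma)\le2$. Using $p\le e^{-\mu}$, $\kappa\le\mu$ and (16),
$$\Pr\{\text{no delivery in }[s,t)\mid U\}\le\mathbb E[p^m\mid U]\le p^{t-\sigma}+\frac{2e^3}{n}z^{\hat b(s,t)}.$$

Now sum over $s\le t<T$ as in (1). The events $\{\sigma>t\}$ are bounded by (14). The terms $p^{t-\sigma}$ contribute at most $1/\mu$ for each $s$. By (6), the remaining terms contribute at most $(41/n)\sum_{t<T}R_t$. ∎

### D. Proof of Lemma 4

Put $T_0=\lceil B\Lambda\rceil$, $T_1=\lfloor B\sqrt{\mu c}/\Lambda\rfloor$ and $G=\ln(T_1/T_0)$. Then
$$\Lambda-O(\ln\Lambda)\le G\le\Lambda,\qquad \mu(\Lambda/n)^2T_1^2\le c.\tag{17}$$
The harvest consists of cycles. Each has a *charging phase* of $2B$ slots with $b=1$, followed by a *drought* of $D\in[T_0,T_1]$ slots with $b=0$.

For the first claim, the drought lengths are independent copies of $D=\lceil\min\{T_0/\sqrt\xi,T_1\}\rceil$, with $\xi$ uniform on $(0,1)$. Then $\mathbb ED=O(T_0)$ and
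$$\Pr\{D\ge t\}=\frac{T_0^2}{(t-1)^2}\quad(T_0<t\le T_1),\qquad \mathbb ED^2\le2GT_0^2\big(1+O(1/\Lambda)\big).\tag{18}$$

**Step 1: a clairvoyant policy.** Let $m=\lfloor(1-\varepsilon)n\rfloor$ if $p>0$, and $m=B$ if $p=0$. First consider an ideal schedule with unlimited free energy. In a charging phase, it transmits in slots $2,4,\dots,2B$. It divides each drought into $m$ windows of length at most $\lceil D/m\rceil$. In each window it transmits from the first slot until a delivery occurs or the window ends.

By (1), the total age is at most the sum over $s$ of the number of slots from $s$ through the next delivery. From a charging slot or the start of a window, the schedule transmits at least every second slot until a delivery. This takes at most $2/\mu$ slots on average. So, for any drought lengths, one cycle contributes an expected cost of at most
$$\frac D2\Big(\Big\lceil\frac Dm\Big\rceil+1\Big)+\frac{2(D+2B)}\mu\le\frac{D^2}{2m}\big(1+O(1/\Lambda)\big).\tag{19}$$

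The actual policy follows this schedule, but idles for the rest of a drought once the battery is empty. It never buys energy, and each charging phase fills its battery. Call a drought *bad* if the ideal schedule transmits more than $B$ times in it. This cannot happen when $p=0$. In general it requires fewer than $m$ deliveries in $B$ transmissions, so its probability given $D$ is at most $e^{-\varepsilon^2n/2}=n^{-4}$.

Consider an interval $[s,t)$ counted in (1) for the actual policy but not for the ideal schedule. It meets a bad drought and contains no delivery from a charging phase. For a given drought there are at most $(D+Z^-)(D+Z^+)$ such intervals. Here $Z^-$ and $Z^+$ are the distances to the nearest earlier and later charging-phase deliveries, with slot $-1$ counted as one.

The variables $Z^-$ and $Z^+$ are independent of each other, of $D$, and of the erasures in this drought. Each charging phase contains a delivery with probability at least $1-e^{-n}$, so $\mathbb EZ^\pm=O(T_0)$. The extra expected cost is therefore $O(n^{-4}\mathbb ED^2)$. With (18) and (19), the expected clairvoyant cost per cycle is at most
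$$\frac{GT_0^2}{n}\big(1+O(\varepsilon+1/\Lambda)\big).\tag{20}$$

**Step 2: randomized policies.** Condition on the history before a drought, and number its slots $1,2,\dots$. Run the online policy as if the drought never ended. This run is independent of $D$ and agrees with the actual run for the first $D$ slots.

Let $T_0=x_0<\dots<x_k=T_1$ consist of $T_0$, $T_1$ and the delivery slots between them. Put $\ell_i=\ln(x_i/x_{i-1})$, so that $\sum_i\ell_i=G$. Let $Y$ be the number of purchases in slots $T_0+1,\dots,T_1$. At most $B+Y$ transmissions occur in these slots, so $\mathbb Ek\le n+1+\mu\mathbb EY$.

The age in a slot $t\in(x_{i-1},x_i]$ is at least $t-x_{i-1}$. Moreover,
$$\int_{x_{i-1}}^{x_i}\frac{x-x_{i-1}}{x^2}\,dx=f(\ell_i),\qquad f(\ell):=\ell-1+e^{-\ell}=\ell\phi(\ell).$$
By (18), the expected cost of the drought is at least
$$T_0^2\,\mathbb E\Big[\sum_if(\ell_i)+\frac{cY}{T_1^2}\Big].$$
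The function $f$ is convex. Its tangent at $l=G/(n+1)$ gives $f(\ell)\ge f'(l)\ell-\zeta$, where $\zeta=\int_0^lxe^{-x}dx\in[0,l^2/2]$. Therefore
$$\mathbb E\sum_if(\ell_i)\ge f'(l)G-\zeta(n+1+\mu\mathbb EY)=G\phi(l)-\zeta\mu\,\mathbb EY.$$
By (17), $\zeta\mu\le c/T_1^2$. So each cycle costs the online policy at least $GT_0^2\phi(l)$ in expectation.

Apply the definition of $\rho(\pi)$ at the end of the $j$th cycle, average over the harvest, and let $j\to\infty$. With (20), this gives
$$\rho(\pi)\ge n\,\phi\Big(\frac G{n+1}\Big)\big(1-O(\varepsilon+1/\Lambda)\big).$$
The first claim follows from (17) and the concavity of $\phi$.

**Step 3: deterministic policies with $p=0$.** Keep the notation $x_i,\ell_i,Y$, and now put $l=(G-1)/(B+1)$ and $\alpha=\tanh(l/2)$. Let $C(x)$ be the cost of the first $x$ slots of the endless drought. We claim that $C(x_i)\ge\alpha x_i^2/2$ for some $i$.

Suppose instead that $\delta_i:=\alpha-2C(x_i)/x_i^2>0$ for all $i$. From $C(x_i)\ge C(x_{i-1})+(x_i-x_{i-1})^2/2$ we obtain
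$$\begin{aligned}\delta_{i-1}-\delta_i&\ge\delta_{i-1}-e^{2\ell_i}\delta_i\ge(e^{\ell_i}-1)^2-\alpha(e^{2\ell_i}-1)\\&=(1+\alpha)(e^{\ell_i}-1)(e^{\ell_i-l}-1)\ge(1+\alpha)(e^l-1)(\ell_i-l).\end{aligned}$$
The last step uses $(e^{\ell_i}-e^l)(e^{\ell_i-l}-1)\ge0$ and $e^x-1\ge x$. Summing over $i$ and using $\delta_0\le\alpha\le l/2$ gives $G\le kl+\frac12$.

On the other hand, $k\le B+1+Y$ and $cY\le C(T_1)<lT_1^2/4$. By (17), $Yl\le\frac14$. Hence $G\le(B+1)l+\frac34=G-\frac14$, a contradiction.

End each drought at such an $x_i$. The policy and channel are deterministic, so this defines a fixed harvest sequence. Each cycle costs the policy at least $\alpha D^2/2$. Comparing with (19) gives $\rho(\pi)\ge\alpha B(1-O(1/\Lambda))$. The second claim follows from (17) and the concavity of $\tanh$. ∎

### E. Proof of Lemma 5

In regime (a), and eventually in regime (b), we have $p\gamma<1$ and $F=\lceil8(1+B/\Lambda)\rceil$. By (8),
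$$1/\alpha\le1+2\mu/\ln\gamma\le1+3\mu B/\Lambda\le\mu F/2.\tag{21}$$
Also $\alpha=O(\min\{1,\ln\gamma\})$, so $F=O(1/\alpha)$. Define
$$S_q=A\tau_q+\mu H(F-q)^+,\qquad V=\min\{\Delta,\tau_q\}+S_q,\qquad \kappa=\frac{1-p\gamma}{1+A\gamma+\mu F}.$$
We have $A\gamma=1+A$ in regime (a) and $\gamma\to1$ in regime (b). In both cases $\kappa=\Theta(\alpha)$. The sequence $S_q$ is nonincreasing, and
$$S_{q-1}-S_q=\tau_q-p\tau_{q-1}\quad(q\ge1),\qquad V\le(1+A+\mu F)\tau_q=O(H/\alpha).\tag{22}$$

**Step 1: Lemma 1 applies to $\mathbb EV$.** Let $V'$ be the value of $V$ in the next slot, and let $b$ be the current arrival. We show that, given the current state, $\mathbb EV'\le(1-\kappa b)V+1$.

*Case 1: the sensor is idle.* Then $\Delta<\tau_q$ and $q<B$. If $b=0$, then $V'\le V+1$. If $b=1$, then
$$\frac{V'-1}{V}\le\frac{\min\{\Delta,\tau_{q+1}\}+S_{q+1}}{\Delta+S_q}\le1-\frac{\tau_{q+1}-p\tau_q}{\tau_{q+1}+S_q}\le1-\kappa.$$
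The second inequality holds because the fraction is largest at $\Delta=\tau_{q+1}$. The third uses $\tau_q\le\gamma\tau_{q+1}$, together with $\tau_{q+1}=H$ for $q<F$.

*Case 2: the sensor transmits, $q\ge1$ and $b=0$.* By (22), $\mathbb EV'\le1+p\tau_{q-1}+S_{q-1}=1+V$.

*Case 3: the sensor transmits, and $q=0$ or $b=1$.* The battery level does not fall. By (22),
$$\mathbb EV'\le1+p\tau_q+S_q=1+V-\mu\tau_q\le1+(1-\kappa)V.$$

Apply Lemma 1 to $W_t=\mathbb EV[t]$ with $\bar W=O(H/\alpha)$. Since $\kappa=\Theta(\alpha)$ and $H^2=O(c)$,
$$\alpha\,\mathbb E\sum_{t<T}V[t]\le(\alpha n+O(1))\,C_T^*+K.\tag{23}$$

**Step 2: the age.** Let $V^\circ=\min\{\Delta,\tau_q\}+A\tau_q$. Consider an interval between deliveries, with ages $1,\dots,X$, whose first transmission occurs at age $x\le H$.

The threshold does not rise while the sensor is idle. So at each age $j<x$ it exceeds $x-1$, and $V^\circ\ge j+A(x-1)$. At age $x$ the threshold is at least $(x-1)/\gamma$, so $V^\circ\ge(1+A)(x-1)/\gamma\ge A(x-1)$. Summing over these $x$ slots,
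$$\alpha\sum V^\circ\ge x(x-1)/2.$$

In regime (a), $X=x$, and the total age in the interval is $x(x-1)/2+x$.

In regime (b), a failure at age $j$ is followed by another transmission at age at most $\gamma j+1$. Hence $X+1\le\gamma^{Z-1}(x+Z)$, where the number $Z$ of transmissions is geometric with mean $1/\mu$ and independent of the past. We have $\mathbb E\gamma^{2(Z-1)}=1+o(1)$ and $\mathbb E[\gamma^{2Z}Z^2]=O(1)$. So the conditional mean of the total age $X(X+1)/2$ is at most $(1+o(1))x(x-1)/2+O(x)$.

Sum over the intervals that start before $T$. Their initial segments are disjoint and lie in $[0,T+H)$, and $V^\circ$ is bounded. Hence
$$\mathbb E\sum_{t<T}\Delta[t]\le(1+\delta)\,\alpha\,\mathbb E\sum_{t<T}V^\circ[t]+O(T)+K,\tag{24}$$
where $\delta=0$ in regime (a) and $\delta=o(1)$ in regime (b).

**Step 3: the purchases.** Let $\Gamma=p^q(\min\{\Delta,H\}-1)\ge0$, which starts at zero. In an idle slot, or on a transmission with $q\ge1$, its expected increase is at most $p^q$. On a purchase, $q=0$ and $\Gamma=H-1$, so its expected change is at most $-\mu(H-1)\le1-\mu H$. Summing these bounds and using $c\le\mu H^2$,
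$$c\,\mathbb E\,y(0,T)\le\mathbb E\sum_{t<T}Hp^{q[t]}.\tag{25}$$

For $q\le F/2$, (21) gives $Hp^q\le\alpha\mu H(F-q)=\alpha(V-V^\circ)$. For $q>F/2$, the term $Hp^q$ vanishes in regime (a). In regime (b), we have $H\le\gamma^q\tau_q$, $A\to\infty$ and $F\to\infty$, so
$$Hp^q\le(p\gamma)^{F/2}\tau_q\le o(1)\,\alpha V^\circ.$$

Adding (24) and (25) gives
$$C_T^{\pi_{\rm g}}\le(1+\delta')\,\alpha\,\mathbb E\sum_{t<T}V[t]+O(T)+K,$$
with $\delta'=0$ in regime (a) and $\delta'=o(1)$ in regime (b). The lemma follows from (23) and (3). ∎
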